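# Balancing Gradients without Per-Example Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient Balancing (GraB) and its distributed form, CD-GraB, find example orders for SGD that provably beat random reshuffling. Both inspect every per-example gradient, whereas backpropagation and all-reduce return only a sum over the minibatch. We determine, up to logarithmic factors, what is achievable at minibatch cost. Gradient sums alone are not enough: with $N$ examples, minibatch size $m$ and $T$ epochs, the optimal strongly convex rate of constant-step SGD is $\tilde\Theta(d(1+m/T)/(NT)^2)$ over a wide range of dimensions $d$. If the ordering rule may also take directional derivatives, which return one scalar per example, the factor $1+m/T$ disappears. Our algorithm, *Minibatch GraB* (MB-GraB), attains the rates of CD-GraB while adding an arbitrarily small constant fraction to the number of minibatch passes that SGD already makes.

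## 1 Introduction

The order in which SGD visits its data affects how fast it converges. GraB [2] chooses this order by balancing gradients. CD-GraB [1] extends the idea to $m$ workers that hold $n$ examples each. Under the Polyak–Łojasiewicz (P.L.) condition it converges at rate $\tilde O((mnT)^{-2})$, against $\tilde O((mn)^{-1}T^{-2})$ for distributed random reshuffling [4].

This guarantee counts steps, and the steps are expensive. In each one, a server collects $m$ separate gradients and processes them one after another. On a single accelerator, the corresponding cost is to materialize $m$ per-example gradients where SGD needs only their sum. Cooper et al. identify this as the main memory bottleneck of gradient balancing and leave its removal open [1, Appendix D.1.2]. So we ask:

> *Can an ordering rule that works on whole minibatches match one that reads every gradient?*

The answer depends on which minibatch operations are allowed. A *backward pass* returns a weighted sum of the gradients in a minibatch. A *forward pass* returns their inner products with one chosen vector. With $N=mn$, we:

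- Give an algorithm that **solves parallel herding with $\tilde O(n+m)$ forward and backward passes**, in place of $N$ per-example gradients (Section 3);
- Prove that the resulting method, MB-GraB, has the non-convex and P.L. rates of CD-GraB (Section 4);
- Prove that **backward passes alone cannot do this**. With $Q\le N$ of them, the best herding bound is $\tilde\Theta(\sqrt{N/Q})$, and the loss carries over to the error of SGD (Section 5).

The table summarizes the results for well-conditioned strongly convex problems under Euclidean smoothness. The theorems give the ranges of $d$ and $T$.

| Information used for ordering, per epoch | Error after $T$ epochs | Source |
|---|---|---|
| None (random reshuffling) | $\tilde O(N/(NT)^2)$ | [4] |
| $N$ per-example gradients | $\tilde O(d/(NT)^2)$ | [1] |
| $O(n)$ backward passes | $\tilde\Theta(d(1+m/T)/(NT)^2)$ | Theorem 5, Proposition 6 |
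| $O(n)$ forward and backward passes | $\tilde\Theta(d/(NT)^2)$ | Theorems 3 and 5 |

## 2 Preliminaries and Related Work

Throughout, $n$ is even, $\|\cdot\|$ is the Euclidean or operator norm, and $c,C>0$ are absolute constants that may change between lines. Tildes hide logarithmic factors.

**Ordered minibatch SGD.** Worker $i\in[m]$ holds the losses $f^i(w;a)$, $a\in[n]$. Their mean is $f^i$, and $f=\frac1m\sum_i f^i$ is bounded below. Given permutations $\pi=(\pi_1,\dots,\pi_m)$, an epoch performs

$$w\leftarrow w-\frac{\alpha}{m}\sum_{i=1}^m\nabla f^i(w;\pi_i(j)),\qquad j=1,\dots,n.\tag{1}$$

A "worker" can equally be one slot of a minibatch on a single machine.

**Parallel herding.** Consider vectors $z_{i,a}\in\mathbb R^d$ with overall mean $\bar z$. We call them *normalized* if $\|z_{i,a}-z_{i,a'}\|\le1$ for all $i,a,a'$. The parallel herding problem [1] is to minimize

$$H_p(\pi)=\max_{j\in[n]}\|E_j\|_p,\qquad E_j=\sum_{l\le j}\sum_{i=1}^m\big(z_{i,\pi_i(l)}-\bar z\big).$$

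### 2.1 CD-GraB: pair balancing and reordering

For $j\le n/2$, let the *block* $Y_j\in\mathbb R^{d\times m}$ have columns $z_{i,\pi_i(2j-1)}-z_{i,\pi_i(2j)}$. A sign vector $s_j\in\{\pm1\}^m$ gives the first example of worker $i$'s pair the sign $s_{j,i}$, and the second the opposite sign. The routine $\mathsf{Reorder}$ [1, 6] moves the positive example to position $j$ and the negative one to position $n+1-j$.

Put $r_j=\sum_{l\le j}Y_ls_l$. The new order $\pi'$ has $E'_j=(E_{2j}+r_j)/2$ and $E'_{n-j}=-(E_{2j}-r_j)/2$. Hence

$$H_\infty(\pi')\le\tfrac12H_\infty(\pi)+\tfrac12\max_j\|r_j\|_\infty.\tag{2}$$

CD-GraB keeps $r_j$ small by feeding the columns, one at a time, to the self-balancing walk of Alweiss, Liu and Sawhney [7], following kernel thinning [8].

**Other related work.** Bárány [11] bounds the parallel herding objective in general norms. Carrell et al. [9] replace dimension by approximate rank in the analysis of GraB, and Aden-Ali [10] obtains optimal online balancing in linear time. These methods read every vector. Wei [5] proposes Batch Balance, a heuristic that freezes the running sum during a minibatch but still takes per-example gradients as input. The lower bounds of Cha, Lee and Yun [3] hold for all permutations, so they do not distinguish ordering rules by what they observe.

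## 3 MB-GraB: A Provably Efficient Ordering Algorithm for Minibatch Training

### 3.1 Issues with balancing at the minibatch level

A *pass* selects one example $a_i$ from each worker and returns one of the following.

- **Backward:** the vector $\sum_ix_iz_{i,a_i}$, for chosen weights $x\in\mathbb R^m$.
- **Forward:** the scalars $(\langle v,z_{i,a_i}\rangle)_{i\le m}$, for a chosen $v\in\mathbb R^d$.

For gradients, these are one reverse-mode and one forward-mode differentiation of the minibatch losses. Across machines, they are one all-reduce, and one broadcast followed by local inner products. Multiplying by $Y_j$ or $Y_j^\top$ takes two passes.

Simulating CD-GraB directly takes order $m$ passes per block, because each sign depends on the previous ones. Drawing the signs independently is no remedy. If all columns equal one unit vector, unbiased independent signs move the running sum by about $\sqrt m$. Treating each minibatch as a single example loses the same factor.

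### 3.2 Our solution: block balancing with a shared preconditioner

**Fixing half of the signs at once.** We start from fractional signs that pull the running sum toward zero. We round about half of them independently. A ridge regression then adjusts the other half to cancel the rounding error, and we recurse. This takes $O(\log m)$ regressions per block. Least-squares compensation is the idea behind the Gram–Schmidt walk [12, 13], which fixes coordinates one at a time.

**One preconditioner for all blocks.** A single regression can have condition number $\tilde\Theta(m)$. However, we keep every sign close to a fair coin. We prove that all blocks then have nearly the same regularized covariance as a random minibatch, even though the order is highly balanced. One covariance estimate therefore preconditions every regression, in the spirit of statistical preconditioning [14]. A sketch keeps this estimate small.

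Fix $\delta\in(0,1)$ and sufficiently large absolute constants $C_0,C_1$. Set

$$\Lambda=\log\frac{4Nd}{\delta},\quad \ell=\lceil\log_2N\rceil,\quad q=\lceil\log_2m\rceil,\quad \varepsilon=\frac1{11\ell},\quad k=\min\{d,\lceil C_0m\Lambda^2\rceil\},\quad\lambda=C_1\Lambda^4 .$$

Algorithm 2 below draws a sketch $S\in\mathbb R^{k\times d}$, a covariance estimate $\Gamma\in\mathbb R^{k\times k}$, and a *level* $\nu_i\in\{0,\dots,q\}$ for each worker. Let $\Pi_h$ be the coordinate projection onto $\{i:\nu_i\ge h\}$. For a block $Y$ and $0\le h\le q+1$, define

$$X=SY,\qquad X_h=X\Pi_h,\qquad K_h=\lambda I+X_hX_h^\top,\qquad M_h=16(\lambda I+2^{-h}\Gamma),$$

$$P_h=\sum_{t=0}^{t_0-1}(I-M_h^{-1}K_h)^tM_h^{-1},\qquad B=\frac{I-X^\top P_0X}{2\lambda},\qquad t_0=\lceil128\log(4m)\rceil .$$

Thus $P_h$ approximates $K_h^{-1}$ by preconditioned Richardson iteration. The matrices $Y,X,K_h,P_h,B$ are never formed. They are applied to vectors through passes.

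> **Algorithm 1: $\mathsf{BlockBalance}(Y,r)$**
>
> 1. Set $x\leftarrow-BY^\top r$.
> 2. For $h=0,\dots,q$:
>    - Each worker with $\nu_i=h$ clips $x_i$ to $\hat x_i\in[-\varepsilon,\varepsilon]$ and independently draws $s_i\in\{\pm1\}$ with mean $\hat x_i$.
>    - Let $\xi^h$ have entries $s_i-\hat x_i$ on these workers and $0$ elsewhere.
>    - Set $x\leftarrow x+\xi^h-X_{h+1}^\top P_{h+1}X\xi^h$.
> 3. Return $s$ and $r+Yx$.

> **Algorithm 2: $\mathsf{Order}$**
>
> 1. Independently draw uniform permutations $\pi_i$, levels with $\Pr(\nu_i\ge h)=2^{-h}$ for $h\le q$, and the sketch $S$ of Fact 1 (Appendix B.1).
> 2. Let $g=S\sum_i(z_{i,a_i}-z_{i,a_i'})$, where each $(a_i,a_i')$ is an independent uniform ordered pair of distinct examples. Let $\Gamma$ be the average of $gg^\top$ over $m$ independent draws.
> 3. Repeat for $\ell$ rounds:
>    - Set $r_0=0$. For $j=1,\dots,n/2$, compute $(s_j,r_j)=\mathsf{BlockBalance}(Y_j,r_{j-1})$.
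>    - Update $\pi$ by $\mathsf{Reorder}$.
> 4. Return $\pi$.

### 3.3 The full MB-GraB algorithm

MB-GraB divides the $T$ epochs into *stages* of $\tau\le T$ epochs, of which the last may be shorter. At the start of a stage it calls $\mathsf{Order}$ on $z_{i,a}=\nabla f^i(w;a)/(2\sigma)$. Here $w$ is the current iterate and $\sigma$ is from Assumption 1 below. It then runs the unmodified update (1) with the returned order until the stage ends.

## 4 Convergence Analysis

Our first result concerns herding alone. All proofs are in Appendix B.

**Theorem 1.** *For any normalized vectors, with probability at least $1-\delta$, $\mathsf{Order}$ returns permutations with*

$$H_\infty(\pi)\le\tilde A:=C\Lambda^3.$$

*It uses $\mathcal P=O(m+n\log N\log^2(2m))$ passes and stores $O(d+N+k^2)$ numbers. Its other work is $\tilde O(d+m+k^2)$ per pass and one $k\times k$ eigendecomposition.*

When $n\ge m$, this is $\tilde O(n)$ passes and $\tilde O(d+N)$ memory. The number of passes is then nearly optimal. With fewer than $n/2$ passes, half the examples are never touched, and independent values $\pm\frac12$ make $E_{n/2}$ fluctuate on the scale $\sqrt N$.

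For optimization we use the assumptions of [1], without the bound on heterogeneity across workers.

**Assumption 1 (Bounded gradient variance).** $\|\nabla f^i(w;a)-\nabla f^i(w)\|\le\sigma$ for all $i,a,w$.

**Assumption 2 (Smoothness).** For some $p\in\{2,\infty\}$, $\|\nabla f^i(w;a)-\nabla f^i(v;a)\|\le L\|w-v\|_p$ for all $i,a,w,v$.

The case $p=\infty$ is the one in [1]. Write $F_1$ for the initial value of $f-\inf f$, and put $G=2\sigma d^{1/p}\tilde A$.

**Theorem 2.** *Under Assumptions 1 and 2, let*

$$\alpha=\min\Big\{\frac1{4Ln\tau},\Big(\frac{m^2F_1}{nTL^2G^2}\Big)^{1/3}\Big\}.$$

*With probability at least $1-T\delta$, some stage of MB-GraB starts at a point $w$ with*

$$\|\nabla f(w)\|^2\le12\Big(\frac{LGF_1}{NT}\Big)^{2/3}+\frac{16L\tau F_1}{T}.$$

**Assumption 3 (P.L. condition).** $\|\nabla f\|^2\ge2\mu(f-\inf f)$ for some $0<\mu\le L$. We write $\kappa=L/\mu$.

**Theorem 3.** *Under Assumptions 1–3, let $T\ge16\kappa\tau\log(NT)$ and $\alpha=4\log(NT)/(\mu nT)$. With probability at least $1-T\delta$, the last iterate of MB-GraB satisfies*

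$$f(w)-\inf f\le\frac1{(NT)^2}\Big(F_1+\frac{64L^2G^2\log^2(NT)}{\mu^3}\Big).$$

**Overhead.** Ordering takes at most $2T\mathcal P/\tau$ passes in total. For any $\theta\in(0,1]$, the choice $\tau=\lceil2\mathcal P/(\theta n)\rceil$ makes this at most a fraction $\theta$ of SGD's own $nT$ passes. If $n\ge m$ and $\theta$ is fixed, then $\tau=\tilde O(1)$. For $p=\infty$, Theorems 2 and 3 then give CD-GraB's rates $\tilde O((NT)^{-2/3}+T^{-1})$ and $\tilde O((NT)^{-2})$, with the same epoch requirement up to logarithms.

## 5 Lower Bounds: Gradient Sums Are Not Enough

We now remove forward passes and strengthen backward ones. Collect the vectors as the columns of $Z\in\mathbb R^{d\times N}$. A *sum query* returns $Zu$ for any real weights $u\in\mathbb R^N$ on the whole dataset. The ordering rule may be randomized and adaptive, with unlimited time and memory.

**Theorem 4.** *Let $n\ge64$, $Q\ge n$ and $48m\log N\le d\le\min\{Q,N\}$. For every rule that makes at most $Q$ sum queries, there are normalized vectors on which, with probability at least $1-1/N$, its output satisfies*

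$$H_\infty(\pi)^2\ge\frac{H_2(\pi)^2}{d}\ge\frac{c}{\log N}\Big(1+\frac NQ\Big).$$

A polylogarithmic herding bound thus needs $\tilde\Omega(N)$ sum queries. Up to logarithms, this is as many as reading the examples one by one.

In optimization, a sum query returns $\sum_{i,a}u_{i,a}\nabla f^i(w;a)$ for any $w$ and $u$. Each step of (1) counts as one query.

**Theorem 5.** *Let $n,Q,d$ be as in Theorem 4, with $Q\ge nT$, and let $\mu,\sigma>0$. Run (1) for $T$ epochs with any constant step size, choosing the orders from at most $Q$ sum queries. There is an instance in dimension $d+3$ that has $\mu$-strongly convex losses, has $F_1=4.5\sigma^2/\mu$, and satisfies Assumptions 1 and 2 with $p=2$ and $L=8\mu$, for which the following holds. With probability at least $1-1/N$, every convex combination $\bar w$ of the end-of-epoch iterates has*

$$f(\bar w)-\inf f\ge\frac{c\,\sigma^2d}{\mu(NT)^2\log N}\Big(1+\frac NQ\Big).$$

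For $Q=O(nT)$, the last factor has order $1+m/T$. For larger $Q$ the rule may read every example, so Theorem 3 is optimal up to logarithms on this class of problems. Both lower bounds are tight.

**Proposition 6.** *With $Q\ge n$ backward passes, one can achieve $H_\infty=\tilde O(\sqrt{1+N/Q})$ with probability at least $1-\delta$. Under Assumptions 1–3 with $p=2$ and $T\ge16\kappa\log(NT)$, a total of $3nT$ backward passes suffices, with probability at least $1-T\delta$, for error*

$$\frac{F_1}{(NT)^2}+\tilde O\Big(\frac{\kappa^2\sigma^2d}{\mu(NT)^2}\Big(1+\frac{\kappa m}{T}\Big)\Big).$$

## 6 Conclusion and Future Work

Gradient balancing can work without collecting per-example gradients, provided it receives a few scalars per example. If it sees only sums, then for $T\le m$ its optimal error is $\tilde\Theta(d/(mn^2T^3))$. This has the same dependence on $m$ as random reshuffling.

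Our results are theoretical and assume exact arithmetic. The constants and logarithmic factors are large, and we report no experiments. Like the analysis in [1], Theorem 3 needs more than $\kappa$ epochs. Theorem 5 covers constant step sizes only. We make no privacy claim, since the last levels of $\mathsf{BlockBalance}$ involve few workers. The optimal number of forward and backward passes for $n\ll m$ remains open.

## References

[1] A. F. Cooper, W. Guo, K. Pham, T. Yuan, C. F. Ruan, Y. Lu, C. De Sa. Coordinating distributed example orders for provably accelerated training. NeurIPS 2023.

[2] Y. Lu, W. Guo, C. De Sa. GraB: Finding provably better data permutations than random reshuffling. NeurIPS 2022.

[3] J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. ICML 2023.

[4] C. Yun, S. Rajput, S. Sra. Minibatch vs local SGD with shuffling: Tight convergence bounds and beyond. ICLR 2022.

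[5] G. Wei. GraB-sampler: Optimal permutation-based SGD data sampler for PyTorch. arXiv:2309.16809.

[6] N. Harvey, S. Samadi. Near-optimal herding. COLT 2014.

[7] R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. STOC 2021.

[8] R. Dwivedi, L. Mackey. Kernel thinning. arXiv:2105.05842.

[9] A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, L. Mackey. Low-rank thinning. ICML 2025.

[10] I. Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388.

[11] I. Bárány. A matrix version of the Steinitz lemma. J. Reine Angew. Math., 2024.

[12] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: A cure for the Banaszczyk blues. STOC 2018.

[13] C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. JASA, 2024.

[14] O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML 2014.

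[15] J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. Adv. Adapt. Data Anal., 2011.

[16] C. Boutsidis, A. Gittens. Improved matrix algorithms via the subsampled randomized Hadamard transform. SIAM J. Matrix Anal. Appl., 2013.

[17] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[18] X. Sun, D. Woodruff, G. Yang, J. Zhang. Querying a matrix through matrix-vector products. ICALP 2019.

[19] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

[20] I. Safran, O. Shamir. How good is SGD with random shuffling? COLT 2020.

## A Glossary

| Symbol | Meaning |
|---|---|
| $m,\ n,\ N$ | Workers, examples per worker, total examples |
| $Y,\ X$ | A block of pair differences and its sketch |
| $\nu_i,\ q$ | Level of worker $i$, largest level |
| $\ell,\ \varepsilon$ | Rounds of reordering, largest bias of a sign |
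| $K_h,\ M_h,\ P_h$ | Ridge matrix, preconditioner, approximate inverse |
| $\tau,\ Q$ | Epochs per stage, budget of sum queries |

## B Proof Results

We first show that $\mathsf{BlockBalance}$ works on well-preconditioned blocks (B.2), and then that all blocks are of this kind (B.3). The upper bounds follow in B.4. The lower bounds are proved in B.5 and B.6.

### B.1 Standard tools

Call a failure probability *negligible* if it is at most $e^{-10\Lambda}$. Every union bound in B.2–B.4 covers $O(N^3d)$ negligible events, and costs at most $\delta/2$.

**Fact 1** ([15]; [16, Lemma 4.1]). Let $S$ be $\sqrt2$ times a subsampled randomized Hadamard transform with $k$ rows, padding $d$ to a power of two. Fix a $D$-dimensional subspace and $\delta'\le\frac12$. If $k\ge C(D+\log(d/\delta'))\log(D/\delta')$, then with probability at least $1-\delta'$,

$$\|u\|^2\le\|Su\|^2\le3\|u\|^2\quad\text{for all }u\text{ in the subspace}.$$

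The map $S$ takes $O(d)$ space, and applying $S$ or $S^\top$ takes $\tilde O(d)$ time. When $k=d$ we use $S=I$ instead.

**Fact 2** (matrix Chernoff). Let $W_i$ be independent positive semidefinite $k\times k$ matrices with $\|W_i\|\le\rho$, and let $\Xi=\sum_i\mathbb EW_i$. With probability at least $1-\delta'$,

$$\tfrac12\Xi-\rho\log(2k/\delta')I\preceq\sum_iW_i\preceq2\Xi+\rho\log(2k/\delta')I.$$

Indeed, for $\rho=1$, [17, Corollary 3.3 and Lemma 5.8] give $\mathbb E\operatorname{tr}\exp(\theta\sum_iW_i-(e^\theta-1)\Xi)\le k$. Apply Markov's inequality with $\theta=\pm1$.

**Fact 3.** A sum of $b$ independent mean-zero vectors of norm at most $1$ has norm above $\sqrt b\,(1+u)$ with probability at most $e^{-u^2/2}$. This follows from the bounded differences inequality.

### B.2 Analyzing one round of BlockBalance

Call a block *good* if

- (G1) $Y^\top Y\preceq X^\top X$, and each column of $X$ has squared norm at most $3$;
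- (G2) $M_h/128\preceq K_h\preceq M_h$ for $0\le h\le q+1$.

Define

$$T_h=X_{h+1}^\top P_{h+1}X(\Pi_h-\Pi_{h+1}),\qquad A_h=\Pi_h-\Pi_{h+1}-T_h,\qquad A=\sum_{h=0}^qA_h.$$

With $\xi=\sum_h\xi^h$, the final vector in Algorithm 1 is

$$x=-BY^\top r+A\xi.\tag{3}$$

A coordinate never changes after it is rounded. So the value that worker $i$ clips is $x_i-\xi_i$, with $x$ as in (3). If clipping changes nothing, then $x=s$.

**Lemma 1.** *Let $v=3000(q+1)\lambda$. For a good block:*

1. $0\preceq YBY^\top\preceq I$, *and* $\|YBe_i\|\le2/\lambda$ *for all* $i$;
2. $AA^\top\preceq vB$;
3. $\|e_i^\top(A-I)\|^2\le768(q+1)/\lambda$ *for all* $i$.

*Proof.* Put $\eta=1/(4m)$. By (G1), $\|X\|^2\le3m$, so $\eta(\lambda+\|X\|^2)\le\lambda$. Summing the geometric series that defines $P_h$ gives

$$P_h=K_h^{-1/2}(I-\Theta_h)K_h^{-1/2},\qquad\Theta_h=(I-K_h^{1/2}M_h^{-1}K_h^{1/2})^{t_0}.$$

By (G2), $0\preceq\Theta_h\preceq\eta I$.

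*Part 1.* Let $J=(\lambda I+X^\top X)^{-1}$. The Woodbury identity gives

$$2\lambda B=\lambda J+X^\top K_0^{-1/2}\Theta_0K_0^{-1/2}X.$$

The last term lies between $0$ and $\eta I\preceq\lambda J$. Therefore

$$\tfrac12J\preceq B\preceq J\preceq(\lambda I+Y^\top Y)^{-1},\tag{4}$$

which proves the first claim. For the second, use (G1) and $XJ=K_0^{-1}X$:

$$2\lambda\|YBe_i\|\le2\lambda\|XBe_i\|\le\|\lambda K_0^{-1}Xe_i\|+\eta\|X\|\le4.$$

*Part 3.* Fix $h$. Write $K=K_{h+1}$, $\Theta=\Theta_{h+1}$ and $U=K^{-1/2}X(\Pi_h-\Pi_{h+1})$. We have $\|U\|\le16$, because

$$X(\Pi_h-\Pi_{h+1})X^\top\preceq K_h\preceq M_h\preceq2M_{h+1}\preceq256K.$$

Now $T_h=X_{h+1}^\top K^{-1/2}(I-\Theta)U$. The matrix $X_{h+1}^\top K^{-1/2}$ has norm at most $1$, and its rows have norm at most $\sqrt{3/\lambda}$. Hence $\|T_h\|\le16$ and $\|e_i^\top T_h\|^2\le768/\lambda$. Part 3 follows, since $A-I=-\sum_hT_h$ and the $T_h$ have disjoint column supports.

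*Part 2.* Since $X_{h+1}X_{h+1}^\top=K-\lambda I$,

$$XA_h=\big(I-(K-\lambda I)P_{h+1}\big)K^{1/2}U=\big(K^{1/2}\Theta+\lambda K^{-1/2}(I-\Theta)\big)U.$$

So $\|XA_h\|\le32\sqrt\lambda$. Also $\|A_h\|\le17$, and thus $\|J^{-1/2}A_h\|^2\le(17^2+32^2)\lambda\le1500\lambda$. By (4), $A_hA_h^\top\preceq1500\lambda J\preceq3000\lambda B$. Finally, $AA^\top=\sum_hA_hA_h^\top$. ∎

The next proof is a block version of the linear-feedback analysis of the self-balancing walk [7, 8].

**Lemma 2.** *Condition on the history before a round, and suppose that all its blocks are good. Outside $O(Nd)$ negligible events, clipping changes nothing in this round and $\max_j\|r_j\|_\infty\le C\Lambda^3$.*

*Proof.* Under the conditioning, the matrices $Y_j,B_j,A_j$ belonging to block $j$ are fixed. Put $D_j=Y_jB_jY_j^\top$. By (3),

$$r_j=(I-D_j)r_{j-1}+Y_jA_j\xi_j.$$

So $r_j=\Phi_j(\xi_1,\dots,\xi_j)$ for a fixed matrix $\Phi_j$. We claim that $\Phi_j\Phi_j^\top\preceq vI$. By induction and Lemma 1,

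$$\Phi_j\Phi_j^\top\preceq v(I-D_j)^2+vD_j\preceq vI.$$

List the entries of the $\xi_j$ in the order in which they are drawn. They are martingale differences, and each lies conditionally in an interval of length $2$. By the Azuma–Hoeffding inequality, a linear combination with a fixed coefficient vector $a$ exceeds $u$ in absolute value with probability at most $2\exp(-u^2/(2\|a\|^2))$.

Each coordinate of $r_j$ has $\|a\|^2\le v$. It is therefore $O(\sqrt{v\Lambda})=O(\Lambda^3)$ outside a negligible event.

The value that worker $i$ clips in block $j$ is $-\langle Y_jB_je_i,r_{j-1}\rangle+e_i^\top(A_j-I)\xi_j$. Its coefficients satisfy

$$\|a\|^2\le\frac{4v}{\lambda^2}+\frac{768(q+1)}{\lambda}\le\frac{C}{C_1\Lambda^3}.$$

Since $\varepsilon\ge c/\Lambda$, this value lies outside $[-\varepsilon,\varepsilon]$ with negligible probability once $C_1$ is large. ∎

### B.3 All blocks are good

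The blocks depend on earlier signs, which are correlated across workers and with $S$. We get around this by bounding each block above and below by sums of independent terms.

**Lemma 3.** *With probability at least $1-\delta/2$, every block of every round is good.*

*Proof.* **Step 1: a coupling.** For every sign that the algorithm will draw, sample in advance an independent fair coin and an independent *mark*, present with probability $\varepsilon$. When a sign with mean $\hat x\in[-\varepsilon,\varepsilon]$ is required, use the fair coin if the sign is unmarked. If it is marked, draw a fresh sign with mean $\hat x/\varepsilon$. This leaves the law of the algorithm unchanged.

Fix a block $j$ of some round, and a worker $i$. Trace the positions $2j-1$ and $2j$ backward through the earlier rounds. Under $\mathsf{Reorder}$, each position is filled from one fixed pair according to one sign. If that sign is unmarked, follow the predecessor that its fair coin selects. If it is marked, follow both.

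Let $O_i$ be the resulting set of initial positions. It contains the true origins of worker $i$'s two examples in the block. It depends only on worker $i$'s marks and fair coins. The sets $O_i$ are therefore independent of each other and of everything drawn in steps 1 and 2 of Algorithm 2.

The traced set starts with size $2$ and grows by at most one per mark encountered. Suppose it ever exceeds size $b\ge2$. By the end of that round we have examined at most $b\ell$ signs and found at least $b-1$ marks. Hence

$$\Pr(|O_i|>b)\le\binom{b\ell}{b-1}\varepsilon^{b-1}\le(2e\ell\varepsilon)^{b-1}\le2^{1-b}.$$

In particular,

$$\Pr(|O_i|=2)\ge\tfrac12,\qquad\mathbb E\binom{|O_i|}2\le1+\sum_{b\ge2}b\,2^{1-b}=4.\tag{5}$$

Outside negligible events, all these sets have size at most $b_0=\lceil C\Lambda\rceil$.

**Step 2: the sketch.** Let $\pi_i$ be the initial permutation. The columns of the block lie in the span of the vectors

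$$y_i(a,a')=z_{i,\pi_i(a)}-z_{i,\pi_i(a')},\qquad a,a'\in O_i,\quad i\in[m].$$

This span is independent of $S$ and has dimension at most $mb_0$. For $C_0$ large, Fact 1 gives (G1) outside a negligible event.

Fact 1 also gives $\|S(z_{i,a}-z_{i,a'})\|^2\le3$ for all $i,a,a'$, outside negligible events. This last property depends on $S$ alone. In Steps 3 and 4 we condition on any $S$ that has it. Define

$$\Sigma=\sum_i\mathbb E\big[S(z_{i,a}-z_{i,a'})(z_{i,a}-z_{i,a'})^\top S^\top\big],$$

where $(a,a')$ is a uniform pair of distinct examples. Then $\|\Sigma\|\le3m$.

**Step 3: the block covariance.** For $h\le q$, let

$$W_i=\mathbf 1[\nu_i\ge h]\sum_{\{a,a'\}\subseteq O_i}Sy_i(a,a')\,y_i(a,a')^\top S^\top .$$

Whatever values the marked signs take, as long as all $|O_i|\le b_0$ we have

$$\sum_i\mathbf 1[|O_i|=2]\,W_i\preceq X_hX_h^\top\preceq\sum_i\mathbf 1[|O_i|\le b_0]\,W_i.$$

Both outer sums have independent terms of norm $O(\Lambda^2)$. By (5) and the uniformity of $\pi_i$, the left sum has mean at least $2^{-h}\Sigma/2$, and the right sum has mean at most $4\cdot2^{-h}\Sigma$. Outside negligible events, Fact 2 gives

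$$\tfrac14\,2^{-h}\Sigma-C\Lambda^3I\preceq X_hX_h^\top\preceq8\cdot2^{-h}\Sigma+C\Lambda^3I.\tag{6}$$

This also holds for $h=q+1$, where $X_h=0$ and $2^{-h}\|\Sigma\|\le2$.

**Step 4: the estimate $\Gamma$.** The vector $g$ in Algorithm 2 is a sum of independent mean-zero terms, so $\mathbb Egg^\top=\Sigma$. We always have $\|g\|^2\le3m^2$. By Fact 3, $\|g\|^2\le Cm\Lambda$ outside a negligible event. Truncating $g$ at this level changes $\mathbb Egg^\top$ by at most $1$ in norm. Applying Fact 2 to the truncated terms $gg^\top/m$ gives, outside negligible events,

$$\tfrac12\Sigma-C\Lambda^2I\preceq\Gamma\preceq2\Sigma+C\Lambda^2I.\tag{7}$$

The constants in (6) and (7) do not depend on $C_1$. Put $\Sigma_h=\lambda I+2^{-h}\Sigma$. For $C_1$ large, we obtain $\Sigma_h/4\preceq K_h\preceq8\Sigma_h$ and $8\Sigma_h\preceq M_h\preceq32\Sigma_h$. These imply (G2). A union bound over all blocks finishes the proof. ∎

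### B.4 Proofs of Theorems 1–3 and Proposition 6

*Proof of Theorem 1.* By Lemmas 2 and 3, with probability at least $1-\delta$, every round has $r_j=\sum_{l\le j}Y_ls_l$ and $\|r_j\|_\infty\le C\Lambda^3$ for all $j$. Each vector is within distance $1$ of its worker's mean, so initially $H_\infty\le N$. Applying (2) $\ell$ times gives $H_\infty\le1+C\Lambda^3$.

Computing $\Gamma$ takes $2m$ passes. Each of the $\ell n/2$ blocks takes $O((q+1)t_0)$ passes. One eigendecomposition of $\Gamma$ lets us apply every $M_h^{-1}$ in $O(k^2)$ time. Besides this, we store the permutations, the signs, the sketch and $O(1)$ vectors. ∎

**Lemma 4.** *Consider a stage of $J$ steps from $w$ to $w^+$. Suppose that $\gamma=\alpha J\le1/(4L)$ and that the order satisfies the bound of Theorem 1. Then*

$$f(w^+)\le f(w)-\frac\gamma4\|\nabla f(w)\|^2+\frac{2\gamma L^2\alpha^2G^2}{m^2}.$$

*Proof.* Evaluate all the averaged minibatch gradients at $w$ and center them at $\nabla f(w)$. Their prefix sums vanish at the end of each epoch, so they have $p$-norm at most $G/m$ throughout the stage.

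Let $\Delta$ be the largest $p$-distance from $w$ to an iterate of the stage. Assumption 2 gives

$$\Delta\le\alpha G/m+\gamma\|\nabla f(w)\|+\gamma L\Delta.$$

The stage consists of whole epochs. Hence $w^+=w-\gamma(\nabla f(w)+e)$, where

$$\|e\|\le L\Delta\le\tfrac43L\alpha G/m+\tfrac13\|\nabla f(w)\|.$$

For either value of $p$, the function $f$ is $L$-smooth in the Euclidean norm. Since $\gamma L\le1$,

$$f(w^+)\le f(w)-\tfrac\gamma2\|\nabla f(w)\|^2+\tfrac\gamma2\|e\|^2.$$

Substitute the bound on $\|e\|$ and use $(a+b)^2\le2a^2+2b^2$. ∎

*Proof of Theorems 2 and 3.* By Assumption 1, the inputs to $\mathsf{Order}$ are normalized. All calls succeed with probability at least $1-T\delta$. Both step sizes satisfy $\alpha n\tau\le1/(4L)$.

The values of $\gamma$ sum to $\alpha nT$. Summing Lemma 4 over the stages shows that some stage starts at a point with

$$\|\nabla f(w)\|^2\le\frac{4F_1}{\alpha nT}+\frac{8L^2\alpha^2G^2}{m^2}.$$

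Substituting $\alpha$ proves Theorem 2.

Under Assumption 3, let $F$ and $F^+$ be the suboptimality before and after a stage. Put $F_*=4L^2\alpha^2G^2/(\mu m^2)$. Lemma 4 gives $F^+-F_*\le(1-\gamma\mu/2)(F-F_*)$. The final suboptimality is therefore at most $e^{-\alpha\mu nT/2}F_1+F_*$, which proves Theorem 3. ∎

*Proof of Proposition 6.* Shuffle each worker's data independently. Split the workers into $b=\min\{m,\lfloor Q/n\rfloor\}$ groups of size at most $2m/b$. Use $bn\le Q$ backward passes to store each group's sum at each position.

By Fact 3, outside negligible events, each stored sum is within $C\sqrt{m\Lambda/b}$ of its group's mean. Treat the groups as workers, rescale, and run $\mathsf{Order}$ on the stored sums with failure probability $\delta/2$. This needs no further passes. When each worker applies its group's permutation, we get $H_\infty=O(\Lambda^{7/2}\sqrt{m/b})$.

For optimization, use this routine with $n\tau$ passes per stage, where $\tau=\lfloor T/(16\kappa\log(NT))\rfloor$. It adds at most $2nT$ passes to SGD's own $nT$. The proof of Theorem 3 applies with $G^2=\tilde O(\sigma^2d(1+m/\tau))$. ∎

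### B.5 What sum queries can reveal

Notation from here on is independent of B.1–B.4. Index the examples by $a\in[N]$, and let the columns $z_a$ of $Z$ be independent $\mathcal N(0,I_d/d)$ vectors. Fix the rule's random seed. Suppose that its queries span at most $R$ dimensions, where $d\le R\le N$. Add queries at the end so that they span a subspace $V$ of dimension exactly $R$.

Orthonormalize the queries in order, obtaining $v_1,\dots,v_R$, and put $g_t=Zv_t$. Each $v_t$ is determined by $g_1,\dots,g_{t-1}$. By rotation invariance, $g_t$ is $\mathcal N(0,I_d/d)$ conditionally on the past, as is standard in matrix–vector lower bounds [18].

Let $\Pi$ be the orthogonal projection onto $V$. Define the *exposure* of an example, and of a set $W\subseteq[N]$, by

$$\omega_a=\|\Pi e_a\|^2+\|Z\Pi e_a\|^2,\qquad\omega(W)=\sum_{a\in W}\omega_a.$$

Outside probability $(2N+1)e^{-d/2}$, all the vectors $z_a$, $g_t$ and $\sqrt N\bar z$ have norm at most $2$. On this event,

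$$\omega([N])=R+\sum_t\|g_t\|^2\le5R.\tag{8}$$

Let $s=\lfloor d/(48\log N)\rfloor\ge m$. The key point is that a set of low exposure cannot have a small sum, however it was chosen.

**Lemma 5.** *With probability at least $1-e^{-d/16}$, the following holds for all nonempty $W$ with $\mathbf 1_W\in V$. If $\omega(W)\le s/400$ or $|W|\le s$, then $\|Z\mathbf 1_W\|\ge\frac12\sqrt{|W|}$.*

*Proof.* **Step 1: a fixed vector.** Call $\hat u\in\mathbb R^N$ *bad* if $0.95\le\|\Pi\hat u\|\le1.05$ and $\|Z\Pi\hat u\|\le0.55$. We show that a fixed $\hat u$ is bad with probability at most $e^{-d/8}$. Put

$$X_t=\sum_{l\le t}\langle v_l,\hat u\rangle g_l,\qquad\theta_t=\sum_{l\le t}\langle v_l,\hat u\rangle^2.$$

Let $\psi_\rho(x)=\rho^{-d/2}\exp(-d\|x\|^2/(2\rho))$ for $\rho>0$, and $\psi_\rho=0$ otherwise. Gaussian convolution gives $\mathbb E\psi_{\rho-b^2}(x+bg_t)=\psi_\rho(x)$ when $b^2<\rho$. Hence $\psi_{2-\theta_t}(X_t)/\psi_2(0)$ is a nonnegative supermartingale that starts at $1$.

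We have $X_R=Z\Pi\hat u$ and $\theta_R=\|\Pi\hat u\|^2$. If $\hat u$ is bad, the final value of the supermartingale is at least

$$\exp\Big(\frac d2\Big[-\log\Big(1-\frac{0.95^2}2\Big)-\frac{0.55^2}{2-1.05^2}\Big]\Big)\ge e^{d/8}.$$

Markov's inequality proves the claim.

**Step 2: a small family.** Consider all vectors $\frac{\sqrt w}{s'}\sum_{l=1}^{s'}e_{a_l}$ with $w\in[N]$, $s'\in[s]$ and $a_l\in[N]$. There are at most $N^{s+2}\le e^{d/16}$ of them. With probability at least $1-e^{-d/16}$, none is bad.

**Step 3: sparsification.** Suppose that $W$ violates the lemma, and let $u=\mathbf 1_W/\sqrt{|W|}$. Then $\Pi u=u$ and $\|Zu\|<\frac12$. If $|W|\le s$, then $u$ is itself a bad member of the family.

Otherwise we use Maurey's sampling argument [19]. Draw $a_1,\dots,a_s$ independently and uniformly from $W$, and let $\hat u=\frac{\sqrt{|W|}}s\sum_le_{a_l}$. Then $\mathbb E\hat u=u$, and

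$$\mathbb E\big[\|\Pi(\hat u-u)\|^2+\|Z\Pi(\hat u-u)\|^2\big]\le\frac{\omega(W)}s\le\frac1{400}.$$

Some outcome makes both errors at most $0.05$, and that outcome is a bad member of the family. ∎

Let $\mathcal E$ be the event that both the norm bounds before (8) and the conclusion of Lemma 5 hold. Since $d\ge48\log N$, we have $\Pr(\mathcal E)\ge1-1/N$.

**Lemma 6.** *Assume $\mathcal E$. Take any sequence of $K$ disjoint minibatches whose indicators lie in $V$, where $2\le K\le n$. Let*

$$b=\max\Big\{1,\Big\lfloor\frac{Ks}{8000R}\Big\rfloor\Big\}\ge\frac{cKd}{R\log N}.$$

*Call a union of $b$ consecutive minibatches a window. At least $K/4$ windows $W$ satisfy*

$$\Big\|\sum_{a\in W}(z_a-\bar z)\Big\|\ge\tfrac14\sqrt{mb}.$$

*Proof.* Since $s\le R$, we have $b\le\min\{K/2,n/64\}$. So there are at least $K/2$ windows.

If $b=1$, every window has size $m\le s$. If $b>1$, note that each example lies in at most $b$ windows. By (8), at most $2000Rb/s\le K/4$ windows have exposure above $s/400$. In both cases, Lemma 5 applies to at least $K/4$ windows.

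Centering changes a window's sum by at most $2mb/\sqrt N\le\frac14\sqrt{mb}$. ∎

### B.6 Proofs of Theorems 4 and 5

In both proofs, $\mathcal E$ implies that the random instance is admissible and that the rule fails on it. Averaging over the seed then gives a fixed admissible instance on which the rule fails with probability at least $1-1/N$.

*Proof of Theorem 4.* Use the vectors $z_a/4$, which are normalized on $\mathcal E$. Append the indicators of the $n$ output minibatches to the queries, and take $R=\min\{2Q,N\}$. Lemma 6 with $K=n$ gives a window whose centered sum has squared norm at least $cNd/(R\log N)$. This sum is a difference of two prefix sums, and $N/R\ge c(1+N/Q)$. ∎

*Proof of Theorem 5.* **The instance.** Write $w=(x,y,u_1,u_2)\in\mathbb R^d\times\mathbb R^3$, and let $\mathcal C=\{(x,y):\|x\|\le y\}$. Give example $a$ the loss $f(w)+\frac\sigma4\langle z_a-\bar z,x\rangle$, where

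$$f(w)=\frac\mu2\Big(\|x\|^2+y^2+\operatorname{dist}\big((x,y),\mathcal C\big)^2+u_1^2+8u_2^2\Big).$$

Start from $(0,0,\sigma/\mu,\sigma/\mu)$. Half the squared distance to a closed convex set is convex and $1$-smooth. So the losses are $\mu$-strongly convex and $8\mu$-smooth, and $\inf f=0$. Assumption 1 holds on $\mathcal E$. The coordinates $u_1,u_2$ rule out extreme step sizes, as in [3, 20]. The cone turns fluctuations of $x$ into a drift of $y$.

Reveal $\bar z$ through one extra query. After that, each gradient query can be simulated by one product $Zu$. So we may take $R=\min\{Q+1,N\}$, and every minibatch that SGD uses has its indicator in $V$.

Assume $\mathcal E$, and put

$$\beta=\alpha\mu,\qquad\zeta=\sqrt{\frac d{NRT^2\log N}}\le1.$$

We must show that $f(\bar w)\ge c\sigma^2\zeta^2/\mu$.

**Large steps.** Suppose that $\beta\ge\frac14$. Since $n$ is even, $u_2=(1-8\beta)^{nt}\sigma/\mu\ge\sigma/\mu$ at the end of every epoch $t$. This proves the bound. From now on, let $\beta<\frac14$.

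**The drift.** The projection $(x',y')$ of $(x,y)$ onto $\mathcal C$ has $y'\ge(\|x\|+y)/2$, and $x'$ lies on the segment from $0$ to $x$. Hence $\|\nabla_xf\|\le2\mu\|x\|$. Indexing the iterates by the total number of steps, we also get

$$y_{j+1}\ge(1-\tfrac32\beta)y_j+\tfrac\beta2\|x_j\|.\tag{9}$$

In particular, $y$ stays nonnegative, as does $u_1$. Since $f\ge\frac\mu4(y+u_1)^2$, it suffices to show that $y+u_1\ge c\sigma\zeta/\mu$ after $J=nt$ steps, for every $t\in[T]$. This linear inequality passes to convex combinations.

**Small steps.** If $\beta\le1/J$, then $u_1=(1-\beta)^J\sigma/\mu\ge\sigma/(4\mu)$, which is enough.

**Intermediate steps.** Let $1/J<\beta<\frac14$. Put $K=\min\{n-1,\lfloor1/\beta\rfloor\}$, and take $b$ from Lemma 6. In an epoch $t'\le t$, consider the $K$ steps between the iterates with indices in $I_{t'}=[nt'-1-K,\;nt'-1]$. For a window $W$ that leads from $x_j$ to $x_{j+b}$, the update (1) gives

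$$\frac{\alpha\sigma}{4m}\Big\|\sum_{a\in W}(z_a-\bar z)\Big\|\le\|x_j\|+\|x_{j+b}\|+2\beta\sum_{l=j}^{j+b-1}\|x_l\|.$$

Sum this over the windows supplied by Lemma 6. Each $\|x_l\|$ receives total weight at most $2+2\beta b\le4$. Therefore

$$\sum_{l\in I_{t'}}\|x_l\|\ge\frac{K\alpha\sigma}{256}\sqrt{\frac bm}.\tag{10}$$

Apply (10) to the last $t_1=\lceil1/(\beta n)\rceil\le t$ epochs up to epoch $t$. Their index sets are disjoint. Every index $l$ in them has $J-1-l\le2/\beta$, so $(1-\frac32\beta)^{J-1-l}\ge(5/8)^8$. Also $\beta Kt_1\ge\frac12$. Unrolling (9) gives

$$y_J\ge c\,\beta Kt_1\,\alpha\sigma\sqrt{\frac bm}\ge\frac{c\sigma}\mu\sqrt{\frac{\beta^2Kd}{mR\log N}}.$$

If $K=n-1$, then $\beta>1/(nT)$ gives $\beta^2K\ge1/(2nT^2)$. Otherwise $\beta>1/n$, and $\beta^2K\ge\beta/2\ge1/(2n)$. In both cases $y_J\ge c\sigma\zeta/\mu$, as required. ∎
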